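# A Short Proof of the Local Characterization for Wyner Common Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Xu, Zheng, and Wornell showed that the ϵ-common information of two weakly dependent variables equals, to first order, the nuclear norm of their canonical dependence matrix. We give a short and complete proof. An exact entropy identity separates the two variables before any approximation is made. The converse is then one chain of elementary inequalities, and a single scalar Taylor estimate serves both the converse and the achievability. The proof needs no expansion of the joint divergence and no matrix optimization. It gives explicit error bounds, and it applies however slowly the neighborhoods in the definition shrink.**

## I. Introduction

For random variables $X$ and $Y$ on finite alphabets, the Wyner common information [1] is

$$C(X,Y)=\min_{P_{W|XY}\colon\ X\leftrightarrow W\leftrightarrow Y} I(W;X,Y). \tag{1}$$

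Its local version, the ϵ-common information $C_\epsilon(X,Y)$, admits only those $W$ whose values slightly perturb the distributions of $X$ and $Y$. The main result of Huang, Xu, Zheng, and Wornell [2, Theorem 7], also developed by Huang, Makur, Wornell, and Zheng [3], states that

$$C(X,Y)\le C_\epsilon(X,Y)=\|\tilde{\mathbf B}\|_*+o(\epsilon) \tag{2}$$

whenever the canonical dependence matrix (CDM) $\tilde{\mathbf B}$ has nuclear norm at most $\epsilon$. It also identifies a $W$ that achieves (2), built from the Hirschfeld-Gebelein-Rényi (HGR) maximal correlation functions.

The argument in [2] describes $W$ by rescaled information vectors and expands both $P_{XY|W}$ and $P_{XY}$ about $P_XP_Y$. It approximates the divergence between these two perturbed distributions, and compares the scale of the remainder with $\epsilon$. The result is a matrix factorization problem, which is solved by the variational characterization of the nuclear norm [4]. The full details are deferred to [3, Appendix V-I]. Our comparisons refer to the argument as laid out in [2].

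In this paper, we avoid these steps by starting from the exact identity

$$I(W;X,Y)=I(W;X)+I(W;Y)-I(X;Y),$$

valid for every Markov chain $X\leftrightarrow W\leftrightarrow Y$. The last term does not depend on $W$ and is at most $\epsilon^2$. Each other term involves one variable and a fixed reference distribution, so Taylor's theorem estimates it with a multiplicative error, and there are no scales to compare. Bessel's inequality then gives the converse.

The ingredients are not new. The identity is a form of the classical expression of (1) through $H(X|W)+H(Y|W)$ [1], [5]; see also [6]. The quadratic approximation of divergence underlies Euclidean information theory [7]. Our use of Bessel's inequality is a direct probabilistic counterpart of the lower bound in the variational formula of [4]. The optimal $W$ is that of [2], [3]. Our contribution is the shorter proof and the explicit bounds (8). We also recover the decomposition of common information into modes [2, Theorem 8].

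## II. Preliminaries and Definitions

This section collects the two tools that we use. Logarithms are natural. As in [2], the marginals $P_X$ and $P_Y$ are given and strictly positive. We write $p>0$ for the smallest of all the probabilities $P_X(x)$ and $P_Y(y)$.

### A. The CDM and Its Modes

**Definition 1 (CDM).** *The matrix $\tilde{\mathbf B}$ has entries*

$$\tilde B(y,x)\triangleq\frac{P_{XY}(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}}.$$

*We write $s\triangleq\|\tilde{\mathbf B}\|_*$ for the sum of its singular values, and call $X,Y$ sub-ϵ dependent if $s\le\epsilon$.*

Let $K\triangleq\min\{|\mathcal X|,|\mathcal Y|\}$. The vectors $\sqrt{P_X}$ and $\sqrt{P_Y}$ are right and left null vectors of $\tilde{\mathbf B}$. Take a singular value decomposition between their orthogonal complements, and divide the singular vectors entrywise by $\sqrt{P_X}$ and $\sqrt{P_Y}$. This gives the modal decomposition [8]

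$$P_{XY}(x,y)=P_X(x)P_Y(y)\Big[1+\sum_{i=1}^{K-1}\sigma_i f_i^*(x)g_i^*(y)\Big], \tag{3}$$

where $\sigma_i\ge0$ and $\sum_i\sigma_i=s$. The HGR functions $\{f_i^*\}$ are zero-mean and orthonormal under $P_X$, and so are the $\{g_i^*\}$ under $P_Y$. In particular, (3) gives

$$\mathbb E[f_i^*(X)g_i^*(Y)]=\sigma_i. \tag{4}$$

### B. Divergences in a Neighborhood

For distributions $P$ and $Q>0$ on a finite set, let $\chi^2(P\|Q)\triangleq\mathbb E_Q[(P/Q-1)^2]$. The inequality $\log u\le u-1$ gives $D(P\|Q)\le\chi^2(P\|Q)$. Hence, by (3),

$$0\le I(X;Y)\le\chi^2(P_{XY}\|P_XP_Y)=\sum_i\sigma_i^2\le s^2. \tag{5}$$

Near $Q$ we have a sharper comparison.

**Lemma 2.** *Suppose that $Q\ge p$ pointwise and $\chi^2(P\|Q)\le\delta<p$. Then, with $\eta=\sqrt{\delta/p}$,*

$$\frac{\chi^2(P\|Q)}{2(1+\eta)}\le D(P\|Q)\le\frac{\chi^2(P\|Q)}{2(1-\eta)}.$$

*Proof.* Let $t=P/Q-1$. At every point, $p\,t^2\le\mathbb E_Q[t^2]\le\delta$, so $|t|\le\eta<1$. By Taylor's theorem,

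$$(1+t)\log(1+t)=t+\frac{t^2}{2(1+\xi)}$$

for some $\xi$ between $0$ and $t$. Average under $Q$, using $\mathbb E_Q[t]=0$ and $|\xi|\le\eta$. □

## III. The ϵ-Common Information

We call a random variable $W$, on any alphabet, *δ-local* if $X\leftrightarrow W\leftrightarrow Y$ and, for every $w$,

$$\chi^2(P_{X|W=w}\|P_X)\le\delta,\qquad \chi^2(P_{Y|W=w}\|P_Y)\le\delta.$$

**Definition 3 (ϵ-Common Information [2]).** *Let $\delta(\cdot)$ be any function with $\delta(\epsilon)\ge\epsilon$ and $\delta(\epsilon)\to0$ as $\epsilon\to0$. For sub-ϵ dependent $X,Y$, set*

$$C_\epsilon(X,Y)\triangleq\inf\{I(W;X,Y)\colon W\text{ is }\delta(\epsilon)\text{-local}\}. \tag{6}$$

The definition in [2] admits auxiliary variables that are $\delta(\epsilon)$-local for some vanishing function $\delta(\cdot)$. The normalization $\delta(\epsilon)\ge\epsilon$ excludes none of them, since replacing $\delta(\epsilon)$ by $\max\{\delta(\epsilon),\epsilon\}$ only enlarges the feasible set. The following theorem holds for every choice of $\delta(\cdot)$ in Definition 3.

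**Theorem 4.** *Suppose that $s\le\epsilon$, and that $\epsilon$ is small enough that $\delta(\epsilon)<p$. If $s>0$, the configuration*

$$\begin{aligned}
P_{W^*}(w)&=\frac{\sigma_{|w|}}{2s},\qquad w\in\{\pm1,\dots,\pm(K-1)\},\\
P_{X|W^*}(x|w)&=P_X(x)\big(1+\operatorname{sgn}(w)\sqrt s\,f^*_{|w|}(x)\big),\\
P_{Y|W^*}(y|w)&=P_Y(y)\big(1+\operatorname{sgn}(w)\sqrt s\,g^*_{|w|}(y)\big)
\end{aligned} \tag{7}$$

*defines an ϵ-local variable $W^*$. If $s=0$, let $W^*$ be constant. In either case,*

$$\frac{s}{1+\sqrt{\delta(\epsilon)/p}}-s^2\ \le\ C_\epsilon(X,Y)\ \le\ I(W^*;X,Y)\ \le\ \frac{s}{1-\sqrt{s/p}}. \tag{8}$$

*Consequently, uniformly over sub-ϵ dependent pairs with the given marginals,*

$$C(X,Y)\le C_\epsilon(X,Y)=\|\tilde{\mathbf B}\|_*+o(\epsilon)=\sum_{i=1}^{K-1}\sigma_i+o(\epsilon),$$

*and $W^*$ achieves this value with $\delta(\epsilon)=\epsilon$.*

*Proof.* If $s=0$, then $X$ and $Y$ are independent and every term in (8) is zero. Assume $s>0$. For a Markov chain $X\leftrightarrow W\leftrightarrow Y$ we have $H(X,Y|W)=H(X|W)+H(Y|W)$, and therefore

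$$I(W;X,Y)=I(W;X)+I(W;Y)-I(X;Y). \tag{9}$$

*Converse.* Let $W$ be $\delta(\epsilon)$-local, and put

$$a_i\triangleq\mathbb E[f_i^*(X)\mid W],\qquad b_i\triangleq\mathbb E[g_i^*(Y)\mid W].$$

Since $f_i^*$ has zero mean, $a_i$ is the inner product in $L^2(P_X)$ of $f_i^*$ with $P_{X|W}/P_X-1$. Bessel's inequality thus gives $\sum_i a_i^2\le\chi^2(P_{X|W}\|P_X)$ for each value of $W$. Likewise, $\sum_i b_i^2\le\chi^2(P_{Y|W}\|P_Y)$. With $\eta=\sqrt{\delta(\epsilon)/p}$, we obtain

$$\begin{aligned}
s&=\sum_i\mathbb E[a_ib_i] &&\text{by (4) and }X\leftrightarrow W\leftrightarrow Y\\
&\le\tfrac12\sum_i\mathbb E[a_i^2+b_i^2]\\
&\le\tfrac12\,\mathbb E\big[\chi^2(P_{X|W}\|P_X)+\chi^2(P_{Y|W}\|P_Y)\big] &&\text{by Bessel's inequality}\\
&\le(1+\eta)\big[I(W;X)+I(W;Y)\big] &&\text{by Lemma 2}\\
&\le(1+\eta)\big[I(W;X,Y)+s^2\big] &&\text{by (9) and (5).}
\end{aligned}$$

This proves the first inequality in (8).

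*Achievability.* The functions $f_i^*$ and $g_i^*$ have zero mean. They also have unit norm, so they are bounded in absolute value by $1/\sqrt p$. As $s<p$, the expressions in (7) are probability distributions. Draw $X$ and $Y$ from them, independently given $W^*$. The terms that are odd in $\operatorname{sgn}(w)$ cancel, so

$$\sum_w P_{W^*}(w)P_{X|W^*}(x|w)P_{Y|W^*}(y|w)=P_X(x)P_Y(y)\sum_i\frac{\sigma_i}{s}\big(1+s f_i^*(x)g_i^*(y)\big),$$

which equals $P_{XY}(x,y)$ by (3).

Each conditional distribution in (7) has $\chi^2$-divergence exactly $s$ from its marginal. Since $s\le\epsilon\le\delta(\epsilon)$, the variable $W^*$ is ϵ-local and feasible in (6). By (9) and Lemma 2 with $\delta=s$,

$$I(W^*;X,Y)\le I(W^*;X)+I(W^*;Y)\le\frac{s}{1-\sqrt{s/p}}.$$

This completes the proof of (8).

Both ends of (8) equal $s\,[1+O(\sqrt{\delta(\epsilon)})]=s+o(\epsilon)$, with constants depending only on $p$. Finally, $C(X,Y)\le C_\epsilon(X,Y)$ because (6) restricts the feasible set of (1). □

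The same estimates show how the common information divides among the modes, as in [2, Theorem 8]. For $s>0$ and $1\le i\le K-1$, let $W_i=\operatorname{sgn}(W^*)$ if $|W^*|=i$, and let $W_i=0$ otherwise.

**Theorem 5.** *Under the hypotheses of Theorem 4, with $s>0$ and $\eta=\sqrt{s/p}$,*

$$\frac{\sigma_i}{1+\eta}-s^2\le I(W_i;X,Y)\le\frac{\sigma_i}{1-\eta}+s^2. \tag{10}$$

*Hence $I(W_i;X,Y)=\sigma_i+o(\epsilon)$ and $C_\epsilon(X,Y)=\sum_i I(W_i;X,Y)+o(\epsilon)$.*

*Proof.* Write

$$I(W_i;X,Y)=\mathbb E\big[D(P_{XY|W_i}\|P_XP_Y)\big]-I(X;Y).$$

The event $W_i\ne0$ has probability $\sigma_i/s$. On this event, $P_{XY|W_i}$ is a product of two distributions from (7). By Lemma 2, its divergence from $P_XP_Y$ lies between $s/(1+\eta)$ and $s/(1-\eta)$.

If the event $W_i=0$ has positive probability, then on it $P_{XY|W_i}$ is a mixture of the distributions $P_XP_Y(1+sf_j^*g_j^*)$ with $j\ne i$. Each has $\chi^2$-divergence $s^2$ from $P_XP_Y$. By convexity and $D\le\chi^2$, the divergence of the mixture lies in $[0,s^2]$.

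Together with (5), these bounds give (10). Summing over $i$ and applying Theorem 4 gives the last claim. □

## IV. The Role of the Locality Constraint

We close with two remarks on $\delta(\cdot)$. Neither is needed for the proofs above.

First, the argument in [2, Eq. (29)] uses $\delta(\epsilon)=O(\epsilon)$ to turn a remainder $o(\delta(\epsilon))$ into $o(\epsilon)$. Feasibility alone does not force this rate. For example, let $X$ and $Y$ be independent, and let $W$ be a uniform sign with $P_{X|W}=P_X(1+W\epsilon^{1/4}f_1^*)$ and $P_{Y|W}=P_Y$. For small $\epsilon$, this variable is δ-local exactly when $\delta\ge\sqrt\epsilon$. Our converse covers such variables without a separate argument, because the error in Lemma 2 is multiplicative.

Second, $\delta(\cdot)$ must be understood as a function fixed before $\epsilon\to0$. If its value could be chosen freely at each $\epsilon$, the constraint would be void, so that $C_\epsilon=C$, and (2) would fail. To see this, take four-letter alphabets. With probability $\theta$, let $X=Y=W$ be a uniform letter. Otherwise, let $W$ be an erasure symbol, and let $X$ and $Y$ be independent and uniform. Then $\tilde{\mathbf B}=\theta(\mathbf I-\tfrac14\mathbf 1\mathbf 1^{\mathrm T})$, so $s=3\theta$, whereas (9) gives

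$$C(X,Y)\le I(W;X)+I(W;Y)=2\theta\log4<0.93\,s$$

for every $\theta\in(0,1]$. Thus the neighborhoods must shrink, but Theorem 4 allows them to do so arbitrarily slowly.
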